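\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CS}{\operatorname{CS}}
\newtheorem{thm}{Theorem}
\newtheorem{definition}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\begin{frontmatter}
\title{Linear Time and Optimal Space Indexing for Locality Sensitive Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

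\begin{abstract}
This work gives locality sensitive hash functions for Euclidean distance and cosine similarity that run in linear time and have optimal description length. The standard families, E2LSH and SRP, use $O(md)$ time and space for an $m$-symbol code of a $d$-dimensional vector. Two points receive the same code with probability $p^m$, where $p$ depends on their distance or angle. Verma and Pratap proposed sketch-based variants with $O(d)$ time and $O(d)$ or $O(Nd^{1/N})$ words of space, where $N$ is a tensor order. Their guarantees are limits as $d\to\infty$, for well-spread inputs and restricted $m$.

For every fixed $\eps>0$ and all $d$ and $m$, our functions take $O(d+m)$ time, are stored in $O(m+\log d)$ \emph{bits}, and have collision probability between $(p-\eps)_+^m$ and $(p+\eps)^m$. For cosine similarity this holds for every pair of nonzero vectors. For Euclidean distance it holds for every pair in a ball whose radius is any fixed multiple of the bucket width. When $m=o(d)$, time $O(d)$ suffices for $\eps=O(1/\log^2(d/m))$. We prove a matching lower bound on the space. The main tool is a deterministic nonlinear map, computable in $O(d)$ time, that sends the unit ball into a cube of side $O(1/\sqrt d)$ in $\R^{2d}$ and nearly preserves all distances.
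\end{abstract}
\end{frontmatter}

\section{Introduction}

Locality sensitive hashing (LSH)~\cite{IM} answers approximate nearest neighbor queries with hash tables in which close points collide more often than distant ones. The standard families are E2LSH~\cite{DIIM} for Euclidean distance and sign random projection (SRP)~\cite{Cha} for cosine similarity. Both multiply the input by an $m\times d$ Gaussian matrix and discretize the result. If one symbol collides with probability $p$, the whole code collides with probability $p^m$. An index relies on this exponential decay, since a distant point should share a bucket with the query with probability about the reciprocal of the size of the data set.

The Gaussian matrix costs $O(md)$ time per point and $O(md)$ space. Verma and Pratap~\cite{VP} replace it by a count sketch, or by a higher order count sketch of order $N$. The time becomes $O(d)$, and the space becomes $O(d)$ or $O(Nd^{1/N})$ words. Their main theorems state that the collision probability is asymptotically $p^m$, under growth conditions that imply $m=o(d^{1/2})$ and $m=o(d^{3/5})$, respectively. The argument needs the inputs to be spread over many coordinates. It also proceeds by convergence in distribution, so it does not determine the order of the collision probability once $p^m$ tends to zero.

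We remove the spreading assumption, bound the collision probability at its exponential scale, and reduce the space to the optimum. The idea is to flatten the input \emph{deterministically}. Large coordinates are few, so there is time to distribute each of them over many new coordinates. A slowly turning curve makes the transition between small and large coordinates almost isometric. After flattening, a hash symbol needs only a constant number of coordinates and a short seed. The flattening cannot fail, so no additive error appears next to $p^m$. Our contributions are the following.

\begin{itemize}
\item We construct the flattening map and show that it takes $O(d)$ time (Theorem~\ref{thm:flat}).

\item For cosine similarity we give DF-SRP, where DF stands for deterministic flattening. For all $d$, $m$ and $0<\eps\le 1/2$, and every pair of nonzero inputs,
\begin{equation}\label{eq:goal}
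(p-\eps)_+^m\ \le\ \Pr[\text{the two codes are equal}]\ \le\ (p+\eps)^m .
\end{equation}
The time is $O(d)+2^{O(1/\sqrt\eps)}m$, and the space is $O(m\log(1/\eps)+\log d+\log^2(1/\eps))$ bits (Theorem~\ref{thm:srp}).

\item For Euclidean distance with bucket width $w$ we give DF-E2LSH. It satisfies~\eqref{eq:goal} on the ball of radius $Bw$, for any $B\ge1$. The space is the same, and the time per symbol is multiplied by $B^{O(1)}$ (Theorem~\ref{thm:e2}).

\item We show that~\eqref{eq:goal} for cosine similarity requires $\Omega(m\log(1/\eps)+\log d)$ bits and $\Omega(d)$ time when $\eps\le1/9$ (Theorem~\ref{thm:lower}).
\end{itemize}

In particular, the running time $O(d)$ of~\cite{VP} is attained with vanishing $\eps$ for every $m=o(d)$ (Corollary~\ref{cor:linear}). As in~\cite{VP}, the subject is the cost of computing codes and of storing the hash function. Our constants are very large, and we make no claim of practical speed.

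\section{Related work}\label{sec:related}

Table~\ref{tab:compare} compares our bounds with the closest earlier ones. We know of no earlier family that achieves~\eqref{eq:goal} in linear time with $O(m+\log d)$ bits.

\paragraph{\textbf{LSH for Euclidean distance}}
Dasgupta, Kumar and Sarl\'os~\cite{DKS} use randomized Hadamard transforms to hash in $O(d\log d+m)$ time. FastLSH~\cite{Tan} projects a random sample of the coordinates, and its collision probability depends on how the difference of the two points is spread. Our sampling step is the same idea, applied after flattening. Kapralov, Potluru and Woodruff~\cite{KPW} compose a count sketch with a Gaussian matrix. On any two vectors, with no bound on their norms, this is within total variation distance $\delta$ of a Gaussian projection. The cost grows as $1/\delta$, so the bound becomes expensive when $p^m$ is small.

One can also apply a Johnson--Lindenstrauss transform with failure probability $2^{-\Theta(m)}$ before hashing. At fixed distortion, the transform of Ailon and Liberty~\cite{AL} takes $O(d\log m)$ time when $m\le d^{1/2-\Omega(1)}$. That of Kane, Meka and Nelson~\cite{KMN} has a seed of $O(m\log m+\log d)$ bits.

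\paragraph{\textbf{LSH for cosine similarity}}
Taking signs of a count sketch was proposed in~\cite{Dubey} and analyzed again in~\cite{VP}. Fast binary embeddings for arbitrary inputs~\cite{YCP,DMS} use Hadamard or Fourier transforms, as do the recent one-bit estimators of~\cite{KN,Smola}. The embedding of Zhang and Saab~\cite{ZS} is faster on well-spread vectors and takes $O(d\log d)$ time in general.

\paragraph{\textbf{Sources of the techniques}}
Turning slowly on a logarithmic scale is the principle behind bi-Lipschitz spirals; see~\cite{MMMR} for their use in extension problems. Spreading a vector in rounds with expanders comes from explicit embeddings of $\ell_2$ into $\ell_1$~\cite{Ind07,GLR}. Lossless expanders were used as near-isometries on sparse vectors, in $\ell_1$, in~\cite{BGIKS}. Our graph follows the plan of~\cite{CRVW,Gol,CRT}, which combines a large spectral expander with small lossless ones. Kashin representations~\cite{LV} also map a ball nonlinearly into a small cube, with the aim of reconstructing the vector. The use of Nisan's generator for random projections is due to Indyk~\cite{Ind06}, and Theorem~\ref{thm:walk} is a form of the expander walk bound in~\cite{AFWZ}.

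\begin{table}[t]
\centering
\caption{Cost of an $m$-symbol code in dimension $d$. In the last two rows $\eps$ and $B$ are fixed.}
\label{tab:compare}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llll}
\toprule
Family & Time & Space & Collision probability\\
\midrule
E2LSH~\cite{DIIM}, SRP~\cite{Cha} & $O(md)$ & $O(md)$ words & $p^m$, all inputs\\
CountGauss~\cite{KPW} & $O(d+\delta^{-1}m^{3/2}\log^4d)$ & as the time, in words & $p^m\pm\delta$, all inputs\\
CS-E2LSH, CS-SRP~\cite{VP} & $O(d)$ & $O(d)$ words & limit, spread inputs\\
HCS-E2LSH, HCS-SRP~\cite{VP} & $O(d)$ & $O(Nd^{1/N})$ words & see Remark~\ref{rem:source}\\
\midrule
DF-E2LSH (Theorem~\ref{thm:e2}) & $O(d+m)$ & $O(m+\log d)$ bits & $(p\pm\eps)^m$, norms $\le Bw$\\
DF-SRP (Theorem~\ref{thm:srp}) & $O(d+m)$ & $O(m+\log d)$ bits & $(p\pm\eps)^m$, all inputs\\
\bottomrule
\end{tabular}}
\end{table}

\section{Notation and Background}

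Vectors are written in bold, $\|\cdot\|$ is the Euclidean norm, $[n]=\{1,\dots,n\}$, and $t_+=\max(t,0)$. Functions on a finite set carry the inner product of the uniform distribution. Implied constants are absolute unless a parameter is said to be fixed.

Arithmetic, comparisons and square roots of reals have unit cost, as do standard operations on words of $O(\log(dm))$ bits. The floor of a real is taken only to output an E2LSH symbol. \emph{Space} is the number of bits that specify the hash function, given its parameters. Evaluation uses temporary memory, including $O(d)$ cells for the flattened input, but no precomputed tables.

\subsection{LSH for Euclidean distance and cosine similarity}

A family is $(R_1,R_2,P_1,P_2)$-\emph{sensitive} if pairs at distance at most $R_1$ collide with probability at least $P_1$, and pairs at distance at least $R_2$ collide with probability at most $P_2$.

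\begin{definition}[E2LSH~\cite{DIIM} and SRP~\cite{Cha}]
Let $\mathbf G$ be a standard Gaussian vector and let $b$ be uniform in $[0,w)$. An E2LSH symbol of $\p$ is $\lfloor(\langle\mathbf G,\p\rangle+b)/w\rfloor$. An SRP symbol of $\uu$ is $\sgn\langle\mathbf G,\uu\rangle$, where $\sgn t$ is $1$ for $t>0$ and $0$ otherwise.
\end{definition}

Two vectors at angle $\theta$ have equal SRP symbols with probability $1-\theta/\pi$. Two points at distance $R$ have equal E2LSH symbols with probability
\[
p(R)=\E\,(1-R|G|/w)_+,\qquad G\sim\mathcal N(0,1).
\]
Differentiating gives
\begin{equation}\label{eq:deriv}
|p'(R)|=\E\Big[\frac{|G|}{w}\,1_{\{R|G|<w\}}\Big]\le\min\Big(\frac1w,\frac1R\Big)\le\frac2{R+w}.
\end{equation}

\subsection{Count sketch and higher order count sketch}

\begin{definition}[Count sketch~\cite{CCF}]
Let $h:[s]\to[k]$ be pairwise independent and let $\chi:[s]\to\{\pm1\}$ be $4$-wise independent, both with uniform values and independent of each other. For $\z\in\R^s$ put $\CS(\z)_l=\sum_{h(j)=l}\chi(j)z_j$.
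\end{definition}

The variable $\|\CS(\z)\|^2$ has mean $\|\z\|^2$ and variance $\frac2k\sum_{i\ne j}z_i^2z_j^2$. By Chebyshev's inequality,
\begin{equation}\label{eq:cs}
\Pr\big[\,\big|\|\CS(\z)\|-\|\z\|\big|>\eta\|\z\|\,\big]\le\eta\qquad\text{if }k\ge2/\eta^3 .
\end{equation}
If $k$ is a power of two, polynomials over a binary field give such $h$ and $\chi$ from $O(\log(sk))$ bits, with evaluation time $\log^{O(1)}(sk)$. The field with $2^r$ elements can be constructed deterministically in time $r^{O(1)}$~\cite{Shoup}.

The higher order count sketch reshapes a vector into a tensor of order $N$ and applies an independent count sketch along each mode.

\begin{remark}\label{rem:source}
The sketches of~\cite{VP} do not satisfy~\eqref{eq:goal} for small $\eps$, even with fully independent hash values. Under CS-SRP, the basis vectors $\e_1$ and $\e_2$ both receive the zero code with probability $1/4$, whereas $p^m=2^{-m}$.

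The limit stated for HCS-SRP fails even for vectors with entries $\pm1$. Fix $N\ge3$ and $m=1$. Take $\x,\y\in\{\pm1\}^{d^{1/N}}$ at angle $\pi/3$, and let
$\uu=\x\otimes\x\otimes\mathbf 1^{\otimes(N-2)}$ and $\vv=\y\otimes\y\otimes\mathbf 1^{\otimes(N-2)}$.
Each sketch is a product of $N$ independent signed sums, and the last $N-2$ factors are common to both. By the central limit theorem the collision probability tends to $(2/3)^2+(1/3)^2=5/9$. The SRP value is $1-\arccos(1/4)/\pi>0.58$.
\end{remark}

\subsection{Expanders and pseudorandomness}

We use four published results.

\begin{thm}[Margulis, Gabber and Galil; see {\cite[Section 8]{HLW}}]\label{thm:gg}
Let $V$ be a power of four and identify $[V]$ with $\Z_{\sqrt V}^2$. The averaging operator of the eight permutations
\[
(i,j)\mapsto(i\pm2j,\,j),\quad(i\pm(2j+1),\,j),\quad(i,\,j\pm2i),\quad(i,\,j\pm(2i+1))
\]
is symmetric and has norm at most $5\sqrt2/8$ on functions of mean zero.
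\end{thm}

A string $y\in\{0,1\}^{18t}$ describes $6t$ such steps, and hence a permutation $v\mapsto v*y$ of $[V]$. Define $(W_tf)(v)=\E_y f(v*y)$. This operator is positive semidefinite and fixes the constants. Since $(5\sqrt2/8)^6<1/2$, its norm on functions of mean zero is at most $2^{-t}$.

\begin{thm}[Guruswami, Umans and Vadhan~\cite{GUV}]\label{thm:guv}
Fix $\alpha>0$. For $2\le K\le n_0$ and $0<\kappa<1$ there is a bipartite graph with $n_0$ left vertices, left degree $D_0=O((\log n_0)(\log K)/\kappa)^{1+1/\alpha}$, and at most $D_0^2K^{1+\alpha}$ right vertices, in which every set $S$ of at most $K$ left vertices has at least $(1-\kappa)D_0|S|$ neighbors. A neighbor is computed deterministically in time polynomial in $\log(n_0/\kappa)$.
\end{thm}

\begin{thm}[Nisan~\cite{Nis}]\label{thm:nisan}
For $n\ge2$ and $0<\xi<1$ there is a generator with seed length $O(\log^2(n/\xi))$ and running time $(n/\xi)^{O(1)}$ with the following property. Every branching program of length and width at most $n$ that reads its bits once, in order, accepts the generator's output and a uniform string with probabilities that differ by at most $\xi$.
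\end{thm}

\begin{thm}[Mean central limit theorem; see~\cite{Gold}]\label{thm:clt}
If $X$ is the sum of $r$ independent uniform signs divided by $\sqrt r$, then $X$ can be coupled with $G\sim\mathcal N(0,1)$ so that $\E|X-G|\le1/\sqrt r$.
\end{thm}

\section{Improving E2LSH}

\subsection{Improvement Using Deterministic Flattening}

The flattening works in rounds, each of which lowers the largest coordinate. A round splits every coordinate into a bounded part and an excess. Theorem~\ref{thm:curve} shows that the split nearly preserves distances. The excess is a sparse vector, and Theorem~\ref{thm:graph} gives a graph that spreads it over few new coordinates. Theorem~\ref{thm:flat} shows that the errors and costs of the rounds are summable.

\begin{definition}[Splitting curve]
Let $L\ge1$ be an integer and $\tau>0$. Put
\[
\omega_r=\frac{(L^2-r^2,\ 2Lr)}{L^2+r^2},\qquad
r(x)=\min\big\{L,\ \lceil\log_2(|x|/\tau)\rceil_+\big\},\qquad r(0)=0,
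\]
and define $\gamma(t)=(\gamma_0(t),\gamma_1(t))=\int_0^t\omega_{r(x)}\,dx\in\R^2$.
\end{definition}

\begin{thm}\label{thm:curve}
The map $\gamma$ is odd, is computed in time $O(L)$, and satisfies
\[
(1-36/L^2)\,|t-t'|\le\|\gamma(t)-\gamma(t')\|\le|t-t'|\qquad(t,t'\in\R).
\]
If $|t|\le\tau$, then $\gamma(t)=(t,0)$. If $|t|>\tau$, then $\tau\le|\gamma_0(t)|\le2^L\tau$.
\end{thm}

\begin{proof}
The vector $\omega_r$ is the unit vector at angle $2\arctan(r/L)$. It has nonnegative entries for $0\le r\le L$, with $\omega_0=(1,0)$ and $\omega_L=(0,1)$. The integrand is even and has $O(L)$ constant pieces. This gives every claim except the lower bound on the distance.

For that bound we may assume, by symmetry, that $t>0$ and $|t'|\le t$. For $0<|x|\le t$ put $\ell(x)=1+\log_2(t/|x|)$. Then $|r(t)-r(x)|\le\ell(x)$, so the angle between $\omega_{r(x)}$ and $\omega_{r(t)}$ is at most $2\ell(x)/L$. Therefore
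\[
\|\gamma(t)-\gamma(t')\|\ge\int_{t'}^t\langle\omega_{r(x)},\omega_{r(t)}\rangle\,dx
\ge(t-t')-\frac2{L^2}\int_{t'}^t\ell(x)^2\,dx .
\]
The function $\ell^2$ decreases on $(0,t]$, and its average there is $1+2/\ln2+2/\ln^22<9$. The last integral is thus at most $9(t-t')$ if $t'\ge0$, and at most $18t\le18(t-t')$ if $t'<0$.
\end{proof}

From now on $A=10^4$, and $L_*\ge A$ is a sufficiently large absolute constant. For a set $S$ of left vertices in a bipartite multigraph, call an edge leaving $S$ \emph{shared} if another edge leaving $S$ has the same right endpoint. In the next theorem, the degree and the time per edge are bounded independently of $n$. This is what makes linear total time possible.

\begin{thm}\label{thm:graph}
Let $L\ge L_*$ be an integer, $\Lambda=2^L$, $\tau=\Lambda^{A-2}$ and $n\ge\tau^2$. There is a bipartite multigraph with left side $[n]$, left degree $D\in[\Lambda^2,\tau]$, and at most $n/\Lambda$ right vertices, in which every $S\subseteq[n]$ with $|S|\le2n/\tau^2$ has at most
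\[
\frac{7Dn}{\Lambda^6\tau^2}
\]
shared edges. The endpoint of an edge is computed deterministically in time $L^{O(1)}$.
\end{thm}

\begin{proof}
We construct $T=\Lambda^6$ partitions of a superset of $[n]$. Each has $V$ blocks of size $n_0$, where $n\le Vn_0\le4n$ and $\tau^2\le n_0\le\tau^{36}$. Given $S$, call a block \emph{crowded} if it contains more than $n_0/\sqrt\tau$ elements of $S$. The partitions will satisfy
\begin{equation}\label{eq:crowded}
\#\{\text{points in two or more crowded blocks}\}\le n/(\Lambda^6\tau^2).
\end{equation}

If $n\le\tau^{36}$, take $n_0=n$ and $V=1$. Then no block is crowded.

Otherwise take $n_0=\tau^{36}$, and let $V$ be the least power of four with $Vn_0\ge n$. Put $t=\log_2\tau$ and identify $\{0,1\}^{18t}$ with the field $\F$ of order $\tau^{18}$. Regard $[n]$ as a subset of $[V]\times\F^2$. For each of $T$ fixed distinct elements $c\in\F$, partition this set into the fibers of
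\[
P_c(v,y_1,y_2)=v*(y_1+cy_2)\in[V].
\]
Each fiber contains exactly one point for every $(y_1,y_2)$, and we use this pair as the index of the point within its block.

The set $H_c\subseteq[V]$ of crowded fibers has density at most $|S|\sqrt\tau/(Vn_0)\le\mu$, where $\mu=2\tau^{-3/2}$. For $c\ne c'$ and a uniform point $(v,y_1,y_2)$, the variables $v$, $y_1+cy_2$ and $y_1+c'y_2$ are independent and uniform. Hence
\[
\Pr[P_c\in H_c,\ P_{c'}\in H_{c'}]=\langle W_t1_{H_c},W_t1_{H_{c'}}\rangle\le\mu^2+\tau^{-2}\mu\le6\tau^{-3}.
\]
Summing over pairs bounds the left side of~\eqref{eq:crowded} by $12T^2n/\tau^3$. This proves~\eqref{eq:crowded}, because $12\Lambda^{18}\le\tau$.

On every block of every partition, place a copy of the graph of Theorem~\ref{thm:guv} with its own right vertices. Use
\[
K=\lfloor n_0/\sqrt\tau\rfloor,\qquad\kappa=\Lambda^{-6},\qquad\alpha=1/144.
\]
Then $D_0=O(L^2\Lambda^6)^{145}\le\Lambda^{1000}$ for $L\ge L_*$, and $K^{1+\alpha}\le n_0\tau^{-1/4}$. The union of the copies has left degree $D=TD_0\in[\Lambda^6,\Lambda^{1006}]$. Its number of right vertices is at most
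\[
TVD_0^2\,n_0\tau^{-1/4}\le4n\Lambda^{2006-(A-2)/4}\le n/\Lambda .
\]

We now count the shared edges. Consider a block that is not crowded and meets $S$ in $S'$. Let $e_u$ be the number of edges from $S'$ to a neighbor $u$ in this copy. Expansion gives $\sum_u(e_u-1)\le\kappa D_0|S'|$. As $e_u\le2(e_u-1)$ whenever $e_u\ge2$, the copy has at most $2\kappa D_0|S'|$ shared edges. These blocks contribute at most $2\Lambda^{-6}D|S|$ in total.

In crowded blocks we count every edge leaving $S$. Points in exactly one crowded block contribute at most $D_0|S|=\Lambda^{-6}D|S|$. By~\eqref{eq:crowded}, the other points contribute at most $Dn/(\Lambda^6\tau^2)$. The three contributions add up to at most $7Dn/(\Lambda^6\tau^2)$.

An endpoint requires arithmetic in $\F$, a walk of $O(L)$ steps with $O(1)$ word operations each, and one neighbor in the small graph. This takes time $L^{O(1)}$.
\end{proof}

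\begin{definition}[Deterministic flattening]\label{def:flat}
Take $L,\Lambda,\tau,n$ and the graph of Theorem~\ref{thm:graph}, and the curve with the same $L$ and $\tau$. A coordinate $j$ of $\x\in\R^n$ is \emph{heavy} if $|x_j|>\tau$. The vector $\mathcal R_L(\x)$ consists of $\gamma_0(x_1),\dots,\gamma_0(x_n)$ and one new coordinate for each right vertex. If exactly one edge from the heavy coordinates ends at that vertex, and it starts at $j$, the new coordinate is $\gamma_1(x_j)/\sqrt D$. Otherwise it is zero.

Given $d$ and an integer $L\ge L_*$, put $L_0=L$ and $L_{i+1}=L_i+\lfloor L_i/A\rfloor$. Let $I\ge0$ be least with $2^{AL_I}\ge\sqrt d$. For $\x$ in the unit ball of $\R^d$ define
\[
\Psi(\x)=d^{-1/2}\,(\mathcal R_{L_1}\circ\dots\circ\mathcal R_{L_I})(\sqrt d\,\x).
\]
The rounds run in the order $I,\dots,1$, and there are none if $I=0$. We pad the output with zeros when needed.
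\end{definition}

\begin{thm}\label{thm:flat}
The map $\Psi$ is odd and sends the unit ball of $\R^d$ into the unit ball of $\R^{2d}$. For all $\x,\y$ in its domain,
\begin{gather*}
\|\Psi(\x)\|_\infty\le 2^{AL}/\sqrt d,\\
\big|\,\|\Psi(\x)-\Psi(\y)\|-\|\x-\y\|\,\big|\le\frac{36A}{L^2}\|\x-\y\|+8\cdot2^{-L}.
\end{gather*}
It is computed in time $O(d)$, with a constant independent of $L$.
\end{thm}

\begin{proof}
\emph{One round.} Consider a round with parameters $L,\Lambda,\tau$ and input dimension $n$, where $\tau^2\le d\le n\le2d$. Suppose its inputs $\x,\y$ have norm at most $\sqrt d$ and entries of modulus at most $\Lambda^A=\Lambda^2\tau$.

The round is odd. It does not increase the norm, because $\gamma_1(x_j)/\sqrt D$ is written at most $D$ times and $\|\gamma(x_j)\|\le|x_j|$. Its output entries have modulus at most $\Lambda^{A-1}$, because $|\gamma_0|\le\Lambda\tau$ and $\sqrt D\ge\Lambda$.

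Let $S$ be the set of coordinates that are heavy for $\x$ or for $\y$, so that $|S|\le2n/\tau^2$. Put $\Delta_j=\gamma_1(x_j)-\gamma_1(y_j)$, which vanishes outside $S$. Give each edge leaving $j\in S$ the weight $\Delta_j^2/D$. The total weight is $\sum_j\Delta_j^2$.

A right vertex met by no edge from $S$ contributes zero to $\|\mathcal R_L(\x)-\mathcal R_L(\y)\|^2$. A vertex met by exactly one such edge contributes the weight of that edge. This remains true if $j$ is heavy for only one input, since $\gamma_1$ vanishes at the other. There are no more remaining vertices than shared edges. The contribution of each remaining vertex, and the weight of each shared edge, lies in $[0,4\Lambda^4\tau^2/D]$. By Theorem~\ref{thm:graph},
\[
\Big|\,\|\mathcal R_L(\x)-\mathcal R_L(\y)\|^2-\sum_j\|\gamma(x_j)-\gamma(y_j)\|^2\Big|\le\frac{28n}{\Lambda^2}\le\frac{64d}{\Lambda^2}.
\]
Taking square roots and using Theorem~\ref{thm:curve}, we get
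\begin{equation}\label{eq:round}
\Big(1-\frac{36}{L^2}\Big)\|\x-\y\|-\frac{8\sqrt d}\Lambda\le\|\mathcal R_L(\x)-\mathcal R_L(\y)\|\le\|\x-\y\|+\frac{8\sqrt d}\Lambda .
\end{equation}

\emph{All rounds.} Write $\Lambda_i,\tau_i$ for the parameters of round $i$. Since $L\ge A$, the recursion gives
\[
(A-1)L_i\le AL_{i-1},\qquad L_i\ge L+i,\qquad L_i\ge\Big(1+\frac1{2A}\Big)^iL .
\]
It follows that $\sum_{i\ge1}\Lambda_i^{-1}\le2^{-L}$ and $\sum_{i\ge1}L_i^{-2}\le A/L^2$.

We check the assumptions made above. The dimension never exceeds $d\prod_i(1+\Lambda_i^{-1})\le2d$. For $1\le i\le I$ we have $\tau_i\le2^{AL_{i-1}}<\sqrt d$, by the choice of $I$. The entries entering round $I$ are at most $\sqrt d\le\Lambda_I^A$. Those leaving round $i$ are at most $\Lambda_i^{A-1}\le\Lambda_{i-1}^A$. So the assumptions hold in every round, and the final entries are at most $2^{AL}$. Iterating~\eqref{eq:round} and dividing by $\sqrt d$ gives the distance bound.

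\emph{Time.} Round $i$ has at most $d/\tau_i^2$ heavy coordinates, and it leaves the other coordinates unchanged. Given the list of heavy coordinates, we initialize the new coordinates with a counter for each, and go through the edges of the heavy ones. This costs
\[
O(d/\Lambda_i)+(d/\tau_i^2)\,\tau_i\,L_i^{O(1)}=O(d/\Lambda_i).
\]
It remains to obtain the lists without scanning the vector in each round. A coordinate that is heavy in round $i$ leaves it with modulus at least $\tau_i>\tau_{i-1}$, so it stays heavy. Thus a coordinate is heavy in exactly those later rounds whose threshold is below the modulus it had when it was first read or created. At that moment we compare it with $\tau_1,\tau_2,\dots$ in turn and append it to the corresponding lists. This costs $O(d+\sum_i d/\tau_i^2)$ in total. The whole computation therefore takes time $O(d)$.
\end{proof}

\subsection{Improvement Using Expander Walks}

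Each symbol samples the flattened vector, sketches the sample, and projects the sketch on a pseudorandom direction. Theorem~\ref{thm:sketch} shows that the sketch preserves a given distance, and Theorem~\ref{thm:gauss} shows that the direction behaves like a Gaussian vector. The seeds of successive symbols come from an expander walk, which Theorem~\ref{thm:walk} compares with independent seeds. Theorem~\ref{thm:e2} then gives the LSH property.

Fix $0<\eps\le1/2$ and $B\ge1$, and put $\eta=\eps/30$. Choose the remaining parameters as follows.
\begin{itemize}
\item $L$ is the least integer with $L\ge L_*$, $36A/L^2\le\eta$ and $8\cdot2^{-L}\le\eta/B$. Put $M=2^{AL}$.
\item $n$ is the power of four in $[2d,8d)$, and $\Psi$ takes values in $\R^n$.
\item $t$ is the least integer with $4^t\ge128M^2B^4/\eta^5$, and $s=\min(2^{18t},n)$.
\item $k$ is the least power of two with $k\ge2/\eta^3$.
\end{itemize}
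Then $L=O(\eps^{-1/2}+\log B)$, and so $s\le2^{O(1/\sqrt\eps)}B^{O(1)}$.

\begin{definition}[DF-E2LSH]\label{def:e2}
A \emph{seed} $\sigma$ is a bit string, padded to even length, whose disjoint parts specify a vertex $v\in[n]$, a count sketch $\CS:\R^s\to\R^k$, a vector $\g_\sigma\in\R^k$ as in Theorem~\ref{thm:gauss} below, and an offset $b_\sigma\in\{0,w/k,\dots,(k-1)w/k\}$. If $s<n$, put $P\z=\sqrt{n/s}\,(z_{v*y})_{y\in\{0,1\}^{18t}}$. If $s=n$, put $P\z=\z$. Let
\[
F_\sigma(\x)=\CS(P\,\Psi(\x)).
\]
Choose a uniform seed $\sigma_1$, and set $\sigma_{l+1}=\sigma_l*y_l$ for independent uniform strings $y_l$ of length $18\lceil\log_2(1/\eta)\rceil$. For $\|\p\|\le Bw$ and $l\in[m]$ define
\[
H(\p)_l=\left\lfloor\frac{Bw\,\big\langle\g_{\sigma_l},F_{\sigma_l}(\p/(Bw))\big\rangle+b_{\sigma_l}}w\right\rfloor .
\]
Only $\sigma_1,y_1,\dots,y_{m-1}$ are stored.
\end{definition}

\begin{thm}\label{thm:sketch}
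Every $F_\sigma$ is odd. For $\x,\y$ in the unit ball and a uniform seed $\sigma$, with probability at least $1-2\eta$,
\[
\big|\,\|F_\sigma(\x)-F_\sigma(\y)\|-\|\x-\y\|\,\big|\le3\eta\,(\|\x-\y\|+1/B).
\]
\end{thm}

\begin{proof}
The map $\Psi$ is odd, and $P$ and $\CS$ are linear. Put $\z=\Psi(\x)-\Psi(\y)$ and $\rho=\|\x-\y\|$. By Theorem~\ref{thm:flat}, $\|\z\|\le2$, $\|\z\|_\infty\le2M/\sqrt d$, and $|\|\z\|-\rho|\le\eta\rho+\eta/B$.

If $s<n$, then $\|P\z\|^2=(W_tf)(v)$ for $f(j)=nz_j^2$. This variable has mean $\|\z\|^2$ and variance at most
\[
4^{-t}\,n\sum_jz_j^4\le4^{-t}\cdot128M^2\le\eta^5/B^4 .
\]
With probability at least $1-\eta$ it is within $(\eta/B)^2$ of its mean, and then $|\|P\z\|-\|\z\||\le\eta/B$. If $s=n$, this inequality is trivial. By~\eqref{eq:cs}, with probability at least $1-\eta$ the count sketch changes the norm by at most $\eta\|P\z\|$. On both events the total error is at most
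\[
\eta\rho+2\eta/B+\eta(\rho+\eta\rho+2\eta/B)\le3\eta(\rho+1/B).\qedhere
\]
\end{proof}

\begin{thm}\label{thm:gauss}
There is a random vector $\g\in\R^k$, computed from $O(\log^2(k/\eta))$ uniform bits in time $(k/\eta)^{O(1)}$, such that for all $\ba,\ba'\in\R^k$ and $\beta,\beta'\in\R$ the probability
\[
\Pr[\langle\g,\ba\rangle\le\beta,\ \langle\g,\ba'\rangle\le\beta']
\]
is within $\eta$ of its value for a standard Gaussian vector.
\end{thm}

\begin{proof}
A zero vector gives a constraint that is always true or always false, and a single constraint can be repeated. So we may assume that $\ba,\ba'$ are unit vectors.

Let $\xi=\eta/5$ and $r=\lceil k/\xi^2\rceil^2$. From a string of $kr$ signs form $\g$, taking each entry to be the sum of its own $r$ signs divided by $\sqrt r$. For independent signs, Theorem~\ref{thm:clt} couples $\g$ with a standard Gaussian vector $\mathbf G$ so that $\E\|\g-\mathbf G\|\le\xi^2$. Hence $\|\g-\mathbf G\|\le\xi$ with probability at least $1-\xi$.

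The two inner products are linear forms in the signs. Round their coefficients to multiples of $\xi/(kr)$. This changes each form by at most $\xi$ on every string. A branching program of width $(kr/\xi)^{O(1)}$ can track both rounded partial sums and compare the totals with any two thresholds. We therefore take the signs from the generator of Theorem~\ref{thm:nisan} for such programs, with error $\xi$.

Now pass from the original forms to the rounded ones, then to independent signs, then back to the original forms, and finally to $\mathbf G$. If $\Phi$ is the joint distribution function of the two Gaussian forms, this places the probability in the statement between
\[
\Phi(\beta-3\xi,\beta'-3\xi)-2\xi\qquad\text{and}\qquad\Phi(\beta+3\xi,\beta'+3\xi)+2\xi .
\]
Both marginals of $\Phi$ have density below $1/2$. So both bounds are within $5\xi=\eta$ of $\Phi(\beta,\beta')$.
\end{proof}

\begin{thm}\label{thm:walk}
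If a set $C$ of seeds has density $\mu$, then for every $r\le m$,
\[
\mu^r\le\Pr[\sigma_1,\dots,\sigma_r\in C]\le(\mu+\eta)^r .
\]
The same holds for any $r$ consecutive seeds.
\end{thm}

\begin{proof}
Assume $\mu>0$. The transition operator of the walk is $J+E$, where $J$ is the projection on constants and $0\preceq E\preceq\eta\,\mathrm{Id}$. Let $\Pi$ be multiplication by $1_C$, let $U=\Pi(J+E)\Pi$, and let $f=1_C/\sqrt\mu$. The probability equals $\mu\langle f,U^{r-1}f\rangle$.

The operator $\Pi J\Pi$ is $\mu$ times the projection on the unit vector $f$. Hence $U\succeq0$, $\|U\|\le\mu+\eta$ and $\langle f,Uf\rangle\ge\mu$. The norm gives the upper bound. Jensen's inequality over the eigenvalues of $U$ gives $\langle f,U^{r-1}f\rangle\ge\mu^{r-1}$, which is the lower bound. The last claim holds because the walk is stationary.
\end{proof}

We can now prove the main theorem for Euclidean distance.

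\begin{thm}\label{thm:e2}
Let $d,m\ge1$, $0<\eps\le1/2$ and $B\ge1$. Let $\p,\q\in\R^d$ have norm at most $Bw$, and put $R=\|\p-\q\|$. Then $|\Pr[H(\p)_l=H(\q)_l]-p(R)|\le\eps$ for every $l$, and
\[
(p(R)-\eps)_+^m\le\Pr[H(\p)=H(\q)]\le(p(R)+\eps)^m .
\]
The function $H$ is stored in $O(m\log(1/\eps)+\log d+\log^2(1/\eps))$ bits. It is evaluated in worst-case time $O(d)+2^{O(1/\sqrt\eps)}B^{O(1)}m$.
\end{thm}

\begin{proof}
Let $\mu$ be the fraction of seeds that give $\p$ and $\q$ the same symbol. For a uniform seed put
\[
\ba=Bw\,\big(F_\sigma(\p/(Bw))-F_\sigma(\q/(Bw))\big),\qquad Z=\langle\g_\sigma,\ba\rangle .
\]
Condition on $F_\sigma$ and $\g_\sigma$. The offsets that cause a collision form an arc of length $(w-|Z|)_+$ modulo $w$. The collision probability is therefore within $1/k\le\eta$ of $(1-|Z|/w)_+$. Averaging over $\g_\sigma$,
\[
\E\,(1-|Z|/w)_+=\frac1w\int_0^w\Pr[-\beta<Z\le\beta]\,d\beta ,
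\]
and by Theorem~\ref{thm:gauss} this is within $2\eta$ of $p(\|\ba\|)$.

By Theorem~\ref{thm:sketch}, $|\|\ba\|-R|\le3\eta(R+w)$ with probability at least $1-2\eta$. On this event~\eqref{eq:deriv} gives $|p(\|\ba\|)-p(R)|\le6\eta/(1-3\eta)\le7\eta$. Altogether $|\mu-p(R)|\le12\eta$. Each $\sigma_l$ is uniform, which proves the first claim, and Theorem~\ref{thm:walk} proves the second.

A seed has $\log_2n+O(\log(sk)+\log^2(k/\eta))$ bits. Since $s\le n<8d$, this is $O(\log d+\log^2(1/\eps))$. Each step of the walk adds $O(\log(1/\eps))$ bits. The flattened vector is computed once, in time $O(d)$. Each symbol, including its step of the walk, then costs $(s/\eps)^{O(1)}$.
\end{proof}

Since $p$ is decreasing, DF-E2LSH is $(R_1,R_2,(p(R_1)-\eps)_+^m,(p(R_2)+\eps)^m)$-sensitive on the ball. Its exponent $\log P_1/\log P_2$ tends to that of E2LSH as $\eps\to0$, uniformly in $d$ and $m$.

\begin{remark}
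The radius affects the time but not the space bound. Suppose the coordinates of $\p$, $\q$ and $\p-\q$ have mean square of constant order, as in the setting of~\cite{VP}, and $w=\Theta(R)$. Then $B=O(1)$ suffices. Also, all hash tables of an index can share $\Psi$. For fixed $\eps$ and $B$, the codes for $T$ independent tables thus cost $O(d+Tm)$ per point, against $O(Td)$ for $T$ count sketches.
\end{remark}

\section{Improving SRP}

\subsection{Improvement Using Flattening and Expander Walks}

Angles do not depend on scale, so here no bound on the norm is needed. We normalize the input and replace the floor by the sign. The additional step in the proof is to recover the angle from four distances.

\begin{definition}[DF-SRP]
Use the parameters and seeds of Definition~\ref{def:e2} with $B=1$. For $\uu\in\R^d\setminus\{\mathbf 0\}$ and $l\in[m]$ define
\[
H'(\uu)_l=\sgn\big\langle\g_{\sigma_l},F_{\sigma_l}(\uu/\|\uu\|)\big\rangle .
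\]
\end{definition}

\begin{thm}\label{thm:srp}
Let $d,m\ge1$ and $0<\eps\le1/2$. Let $\uu,\vv\in\R^d$ be any nonzero vectors, let $\theta$ be their angle, and put $p=1-\theta/\pi$. Then $|\Pr[H'(\uu)_l=H'(\vv)_l]-p|\le\eps$ for every $l$, and
\[
(p-\eps)_+^m\le\Pr[H'(\uu)=H'(\vv)]\le(p+\eps)^m .
\]
The function $H'$ is stored in $O(m\log(1/\eps)+\log d+\log^2(1/\eps))$ bits. It is evaluated in worst-case time $O(d)+2^{O(1/\sqrt\eps)}m$.
\end{thm}

\begin{proof}
Assume $\|\uu\|=\|\vv\|=1$, and put $\ba=F_\sigma(\uu)$ and $\ba'=F_\sigma(\vv)$. Apply Theorem~\ref{thm:sketch} to the pairs $(\uu,\mathbf 0)$, $(\vv,\mathbf 0)$, $(\uu,\vv)$ and $(\uu,-\vv)$, and recall that $F_\sigma$ is odd. With probability at least $1-8\eta$, the norms of $\ba$ and $\ba'$ are within $6\eta$ of $1$, and $\|\ba\pm\ba'\|$ is within $9\eta$ of $\|\uu\pm\vv\|$ for both signs. After $\ba$ and $\ba'$ are normalized, the last two errors are at most $21\eta$.

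For unit vectors at angle $\theta$, the sum has norm $2\cos(\theta/2)$ and the difference has norm $2\sin(\theta/2)$. So, on this event, the angle $\theta'$ between $\ba$ and $\ba'$ satisfies
\[
\frac{|\theta'-\theta|}\pi\le\Big\|\Big(\cos\frac{\theta'}2,\sin\frac{\theta'}2\Big)-\Big(\cos\frac\theta2,\sin\frac\theta2\Big)\Big\|\le\frac{21\eta}{\sqrt2}\le15\eta .
\]
Condition on $F_\sigma$, and write $X=\langle\g_\sigma,\ba\rangle$ and $X'=\langle\g_\sigma,\ba'\rangle$. The signs agree with probability
\[
1-\Pr[X\le0]-\Pr[X'\le0]+2\Pr[X\le0,\ X'\le0].
\]
By Theorem~\ref{thm:gauss} this is within $4\eta$ of the Gaussian value $1-\theta'/\pi$. The fraction of seeds that cause a collision is therefore within $27\eta$ of $p$. Theorem~\ref{thm:walk} now gives the collision bounds, since $28\eta\le\eps$. Time and space are as in Theorem~\ref{thm:e2}.
\end{proof}

Thus DF-SRP is $(\theta_1,\theta_2,(1-\theta_1/\pi-\eps)_+^m,(1-\theta_2/\pi+\eps)^m)$-sensitive for the angular distance. The next corollary puts both main theorems in the asymptotic form used in~\cite{VP}.

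\begin{cor}\label{cor:linear}
There is an absolute constant $c>0$ such that the following holds. Let $m=o(d)$ and, for Euclidean distance, $B\le(d/m)^c$. In time $O(d)$ and with $O(m\log\log(d/m)+\log d)$ bits, both families satisfy
\[
\Pr[\text{the two codes are equal}]^{1/m}=p+O\big(1/\log^2(d/m)\big),
\]
uniformly over all pairs in their domains. If $m=o(\log^2d)$ and $p$ is bounded away from zero, the probability is $(1+o(1))p^m$.
\end{cor}

\begin{proof}
Take $\eps=C/\log^2(d/m)$ in Theorems~\ref{thm:e2} and~\ref{thm:srp}. For large $C$ and small $c$, a symbol costs at most $d/m$. Also $\log^2(1/\eps)=O(\log d)$. In the last claim $m\eps\to0$.
\end{proof}

Random hyperplanes embed the whole sphere in a Hamming cube of dimension $O(d)$ with any fixed additive error~\cite{PV}. Our seeds are short enough to do this deterministically, in linear time.

\begin{cor}
For $0<\eps\le1/2$ there is a deterministic map from the unit sphere of $\R^d$ to bit strings of length $2^{O(1/\sqrt\eps)}d$, computable in time $2^{O(1/\sqrt\eps)}d$, under which every pair at angle $\theta$ has normalized Hamming distance within $\eps$ of $\theta/\pi$.
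\end{cor}

\begin{proof}
Output the DF-SRP symbol of every seed. A seed has $\log_2n+O(1/\sqrt\eps)$ bits, and the one-symbol bound of Theorem~\ref{thm:srp} applies to every pair.
\end{proof}

\subsection{Optimality of Space and Time}

A hash function specified by $r$ uniform bits is drawn uniformly from a list of $2^r$ functions. The following bound holds for every such list, whether or not its functions are based on projections.

\begin{thm}\label{thm:lower}
Let $d\ge2$ and $0<\eps\le1/9$. Suppose that a function drawn uniformly from a list of $Q$ maps from the unit sphere of $\R^d$ to $\{0,1\}^m$ satisfies~\eqref{eq:goal} for all pairs, with $p=1-\theta/\pi$. Then
\[
\log_2Q\ge\max\Big\{\frac m2\log_2\frac1\eps,\ \frac13\log_2d\Big\}.
\]
Moreover, evaluation must read more than $d/2$ coordinates in the worst case.
\end{thm}

\begin{proof}
Take a pair with $p=2\eps$. Its collision probability is a positive multiple of $1/Q$ and is at most $(3\eps)^m$. Hence $Q\ge(3\eps)^{-m}\ge\eps^{-m/2}\ge3^m$.

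A spherical cap of angular radius $\pi/3$ has normalized measure at most $e^{-d/8}$. A maximal set of unit vectors with pairwise angles at least $\pi/3$ therefore has at least $e^{d/8}$ elements. Any two of them collide with probability at most $(2/3+\eps)^m<1$. Their concatenated codes under all $Q$ maps are thus distinct, and $mQ\ge d/8$. Since $Q\ge3^m\ge3m$, we get $d\le8mQ\le Q^3$.

Suppose that evaluation always reads at most $d/2$ coordinates. Run each map of the list, answering every read with zero. Some coordinate $j$ is left unread by at least half of the maps. Then $\e_j$ and $-\e_j$ collide with probability at least $1/2$, whereas~\eqref{eq:goal} allows at most $\eps^m$.
\end{proof}

\begin{remark}
For $\eps\le1/9$, the space of DF-SRP is therefore optimal up to a constant factor whenever $\log^2(1/\eps)=O(\log d)$. This includes Corollary~\ref{cor:linear}. Space $O(Nd^{1/N})$ words can be smaller than ours for large $m$, but then it cannot give~\eqref{eq:goal}.

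The same proof applies to Euclidean distance, using the sphere of radius $w$ and the value $p(w)\approx0.37$. It gives $Q\ge2^m$, and $mQ\log d=\Omega(d)$ for symbols of $O(\log d)$ bits. Hence $\Omega(m+\log d)$ bits are necessary there too.
\end{remark}

\section{Conclusion}

We gave hash families whose collision probabilities match those of E2LSH and SRP up to any fixed error in the base of the exponential. They run in $O(d+m)$ time, need no spreading assumption, and use the optimal $O(m+\log d)$ bits. Two restrictions remain. The Euclidean family is linear-time only on a ball, and the cost of a symbol is exponential in $1/\sqrt\eps$. We do not know whether either can be removed while keeping linear time and optimal space. A version of the flattening map with practical constants would also be useful.

\end{document}
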